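# THE EXACT DELAY LIMIT FOR LINEAR CONTROL OF UNCERTAIN UNSTABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

A multivariable linear plant has a known constant input delay, and its matrices range over an arbitrary compact set. We find the best exponential rate that one causal linear output feedback, time-varying or not, can guarantee uniformly over this set. This gives a necessary and sufficient condition for robust linear stabilization. The formula alternates a weighted extremal function with the cancellation of one hidden mode, as many times as the order of the plant. Finitely many periodically reset integrators with periodic gains approach the optimal rate. Their number and gains are not estimated.

**Keywords:** input delay, simultaneous stabilization, integrator reset, hidden modes, unstable systems.

## Introduction

The question of how long a delay a feedback loop can tolerate goes back to Tsypkin [1]. Smith's predictor [2] removed the limit for stable plants. State prediction [3, 4] removed it for unstable ones, but its direct implementation is internally unstable. Resetting the integrators repairs this defect [5, 6], and Pyrkin and Kalinin [7] showed that a reset correction makes Smith's own structure work for unstable plants. These controllers are linear and use an exact model. Output feedback and unknown parameters are named in [7] among the next problems.

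With unknown parameters the limit returns. For time-invariant controllers, exact margins or bounds are known for special uncertainties [8–10], while simultaneous stabilization is difficult already for three plants [11].

Periodic controllers can do much more, as was shown for finite sets of discrete-time plants in [12]. The closest work is that of Miller [13, 14], whose linear periodic controllers handle compact sets of controllable and observable plants *without delay* by probing the plant. A known plant with an uncertain bounded delay is treated in [15]. Arbitrarily large gain and delay margins are obtained together in [16], but with a nonlinear controller. These constructions do not say when linear control becomes impossible.

The present paper answers that question for every compact family of finite-dimensional plants with a common known input delay $D$. To the family we attach a function $d(\lambda)$, independent of $D$, which measures its distance from a plant with hidden mode $\lambda$. The best uniform exponential rate over all causal linear controllers is
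$$\sup_{\lambda\in\mathbb C}\{\operatorname{Re}\lambda-d(\lambda)/D\}.$$
Poles, zeros and gains may all be uncertain. The distance has to be measured along a *chain* of cancellations: losing a stable pole also loses the information it carried about the other parameters. We prove that chains of length at most the plant order account for every obstruction, and that this length is needed.

The probing idea is Miller's. The extremal functions are those of Siciak [17], and their description by graded Banach algebras follows Harvey and Lawson [18]. The contribution here is the recursion over cancellations and the proof that it is exact.

## Problem statement

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t-D),\qquad y(t)=Cx(t), \tag{1}$$
where $x\in\mathbb R^n$, the vectors $u,y$ have any fixed dimensions, and $D>0$ is known. The constant triple $(A,B,C)$ is known only to lie in a nonempty compact set $\Theta$. Controllability and observability are not assumed. Fix $R>\max_\Theta\|A\|$.

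A *linear controller* is a linear map $\mathcal K$ from continuous signals $y$ on $[0,\infty)$ to locally integrable signals $u$ such that, for each $t$ and some constant $c_t$,
$$\int_0^t|u(s)|\,ds\le c_t\max_{0\le s\le t}|y(s)|.$$
This allows time-varying gains, resets, distributed delays and infinite-dimensional states. With $u=0$ for $t<0$, the closed loop is solved by steps of length $D$, giving $x(t)=X(t)x(0)$.

A rate $\omega\in\mathbb R$ is *achievable* if one linear controller and one constant $c$ give
$$\|X(t)\|\le ce^{\omega t}\qquad\text{for all } t\ge0 \text{ and all plants in }\Theta. \tag{2}$$
Let $\omega^*\ge-\infty$ be the infimum of the achievable rates. The family is *linearly stabilizable* if $\omega^*<0$. We seek $\omega^*$ and controllers that approach it.

## Synthesis of the control law with integrator reset

We use the control law
$$u(t)=K(t)w(t),\qquad \dot w(t)=L(t)y(t),\qquad w(jT)=0,\quad j=0,1,2,\ldots, \tag{3}$$
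where $w$ is finite-dimensional and $K,L$ are piecewise continuous and $T$-periodic.

For a complex triple $(A,B,C)$ of any order, write $G(s)=C(sI-A)^{-1}B$ and $h_j=CA^jB$. A *moment* is an entry of $C\phi(A)B$, with $\phi$ an entire function. Moments depend only on $G$. For $N\ge1$, let $\mathcal Y_N$ be the set of formal finite sums
$$Y=\sum_i\phi_i(A)\,B\,S_i\,C\,\psi_i(A), \tag{4}$$
where $\phi_i,\psi_i$ are entire and the entries of $S_i$ are complex polynomials of degree at most $N-1$ in moments. Such a sum can be evaluated on triples of every order.

We have $\mathcal Y_N\mathcal Y_{N'}\subset\mathcal Y_{N+N'}$. Multiplication by $\phi(A)$ preserves $\mathcal Y_N$, and multiplication by a moment maps it into $\mathcal Y_{N+1}$. We call
$$\Pi=e^{tA}+Y,\qquad Y\in\mathcal Y_N,$$
an *expression of type* $(t,N)$. Its power $\Pi^M$ has type $(Mt,MN)$.

**Lemma 1.** For any linear controller and any $N\ge1$, the matrix $X(ND)$ is a uniform limit on $\Theta$ of expressions of type $(ND,N)$.

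**Proof of the lemma.** On $[0,ND]$, variation of constants gives
$$y=\mathcal Cx(0)+\mathcal Gu,\qquad x(ND)=e^{NDA}x(0)+\mathcal Bu.$$
The operators $\mathcal C,\mathcal G,\mathcal B$ have kernels $Ce^{At}$, $Ce^{A(t-D-s)}B$ for $s\le t-D$, and $e^{A(ND-D-s)}B$ for $s\le ND-D$. By causality, $(\mathcal G\mathcal K)^jy$ vanishes on $[0,jD]$ for $j\ge1$. Hence
$$X(ND)=e^{NDA}+\sum_{j=0}^{N-1}\mathcal B\mathcal K(\mathcal G\mathcal K)^j\mathcal C.$$
Replace the exponentials in the three kernels by Taylor polynomials. The operators converge in norm uniformly on $\Theta$, and the $j$th term becomes an element of $\mathcal Y_{j+1}$. ∎

**Lemma 2.** Let $Y\in\mathcal Y_N$, $T=(N+1)D$ and $\eta>0$. There is a controller (3), with $K=0$ on $[T-D,T)$, such that
$$\|X(T)-e^{TA}-\operatorname{Re}Y\|<\eta\quad\text{on }\Theta.$$

**Proof of the lemma.** Put $\delta=D/(N+1)$ and $t_k=k(D+\delta)$. Then $t_k-D=t_{k-1}+\delta$ and $T=t_N+\delta$. For real continuous $f$, let
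$$\hat f(z)=\int_0^\delta f(\tau)e^{z\tau}d\tau.$$
Derivatives of approximate Dirac functions show that each $z^je^{z\delta/2}$ is a locally uniform limit of functions $\hat f$. So is, therefore, every entire function with real Taylor coefficients. By Cauchy's formula, approximation on $|z|\le R$ gives uniform approximation of the corresponding functions of $A$.

Next, $h_j=\lim_{s\to+\infty}s^{j+1}\big(G(s)-\sum_{i<j}h_is^{-i-1}\big)$ uniformly on $\Theta$. By induction, $h_j$ is a uniform limit of linear combinations of values $G(s)$ with real $s>R$. Thus $\operatorname{Re}Y$ is within $\eta/2$ of a finite sum
$$\sum_\nu \hat f_{\nu N}(A)Bv_{\nu N}\Big[\prod_{k=1}^{N_\nu}c_{\nu k}^\top G(s_{\nu k})v_{\nu k}\Big]c_{\nu0}^\top C\hat f_{\nu0}(A), \tag{5}$$
with $0\le N_\nu\le N-1$ and constant real vectors $c_{\nu k},v_{\nu k}$. After a small perturbation, all $s_{\nu k}>R$ are distinct.

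Take $0<\varepsilon\le1$. For $1\le k\le N_\nu$, Runge's theorem gives $f_{\nu k}$ such that $\hat f_{\nu k}$ is within $\varepsilon^2$ of $1$ at $s_{\nu k}$, and within $\varepsilon^2$ of $0$ at the other nodes and on $|z|\le R$. Use one integrator for each of the numbers
$$w_{\nu0}=\int_0^\delta f_{\nu0}(\tau)c_{\nu0}^\top y(\tau)d\tau,\qquad w_{\nu k}=\frac1\varepsilon\int_0^\delta f_{\nu k}(\tau)c_{\nu k}^\top y(t_k+\tau)d\tau.$$
For $0\le\tau<\delta$ apply
$$u(t_k-D+\tau)=\varepsilon\sum_{\nu:N_\nu\ge k}e^{s_{\nu k}\tau}v_{\nu k}w_{\nu,k-1},\qquad 1\le k\le N-1,$$
$$u(t_N-D+\tau)=\sum_\nu f_{\nu N}(\delta-\tau)v_{\nu N}w_{\nu N_\nu},$$
and put $u=0$ on the rest of the period. Each number is complete before it is used, so this law has the form (3).

For $1\le k\le N-1$,
$$y(t_k+\tau)=\varepsilon\sum_{\nu:N_\nu\ge k}e^{s_{\nu k}\tau}G(s_{\nu k})v_{\nu k}w_{\nu,k-1}+Ce^{A\tau}\xi_k,$$
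$$\xi_k=x(t_k)-\varepsilon\sum_{\nu:N_\nu\ge k}(s_{\nu k}I-A)^{-1}Bv_{\nu k}w_{\nu,k-1}.$$
Start from $w_{\nu0}=c_{\nu0}^\top C\hat f_{\nu0}(A)x(0)$. Induction on $k$ gives $|\xi_k|=O(1)|x(0)|$ and
$$w_{\nu k}=c_{\nu k}^\top G(s_{\nu k})v_{\nu k}\,w_{\nu,k-1}+O(\varepsilon)|x(0)|,$$
with constants independent of $\varepsilon$ and of the plant. The first $N-1$ signals contribute $O(\varepsilon)$ to $X(T)$. The last contributes (5) up to $O(\varepsilon)$. Take $\varepsilon$ small. ∎

## Main result

Let $P_r$ be the set of pairs $\sigma=(a,b)$,
$$a(s)=\det(sI-A),\qquad b(s)=a(s)G(s),$$
obtained from complex triples of order $r$. We identify a pair with its coefficients and put $P_0=\{(1,0)\}$. A number $\lambda$ is a *hidden mode* of $\sigma\in P_r$ if
$$\sigma=(s-\lambda)\sigma'\quad\text{for some }\sigma'\in P_{r-1}.$$
For one input and one output, $P_r=\mathbb C^{2r}$ and the hidden modes are the common roots of $a$ and $b$.

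We use the realization theorem [19]: the rank of the block Hankel matrix $(h_{i+j})$ is the least order of a realization. With the Kalman decomposition, it shows that $\sigma\in P_r$ has a hidden mode exactly when all $r\times r$ minors of $(h_{i+j})_{0\le i,j<r}$ vanish. We call these the *Hankel minors*.

Each $h_j$ is linear in $b$ with coefficients polynomial in $a$, and $b$ is expressed in the same way through $h_0,\ldots,h_{r-1}$. A bound on the degree in $b$ therefore amounts to the same bound on the degree in the $h_j$.

Set $Q_n=0$ on the pairs coming from $\Theta$ and $Q_n=+\infty$ elsewhere in $P_n$. For $r=n,n-1,\ldots,1$ define
$$V_r(\sigma)=\sup\Big\{\frac1N\ln|p(\sigma)|:\ N\ge1,\ \deg_bp\le N,\ |p|\le e^{NQ_r}\text{ on }P_r\Big\}, \tag{6}$$
$$Q_{r-1}(\sigma')=\inf_{\lambda\in\mathbb C}V_r\big((s-\lambda)\sigma'\big). \tag{7}$$
In (6), $p$ is a complex polynomial in $(a,b)$ whose degree in $a$ is unrestricted. Finally, put
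$$d(\lambda)=\min_{1\le r\le n}\ \inf_{\sigma'\in P_{r-1}}V_r\big((s-\lambda)\sigma'\big). \tag{8}$$

Write $\rho$ for the spectral radius, and recall that $\rho(Z)=\limsup_M|\operatorname{tr}Z^M|^{1/M}$ for every square matrix $Z$. Let $\mathcal F_N$ be the space of functions on $P_r$ spanned by products of an entire function of $a$ and at most $N$ moments. Put
$$\|p\|_N=\sup_{Q_r(\sigma)<\infty}|p(\sigma)|e^{-NQ_r(\sigma)},$$
with value zero if $Q_r\equiv\infty$.

**Lemma 3.**

1. $P_r$ is an algebraic set.
2. Let $U$ be $Q_r$ or $V_r$. Then $U\ge0$. Where $U<\infty$, the roots of $a$ lie in $|s|\le R$, and the entries of $h_j$ have modulus at most $cR^je^U$, with $c$ depending only on $\Theta$.
3. Every $p\in\mathcal F_N$ has $\|p\|_N<\infty$. It is a limit, pointwise on $P_r$ and in $\|\cdot\|_N$, of polynomials of degree at most $N$ in $b$. Moreover,
$$|p|\le\|p\|_N\,e^{NV_r}\quad\text{where }V_r<\infty. \tag{9}$$

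**Proof of the lemma.** 1. The set $P_r$ is the image of a polynomial map. By Chevalley's theorem its Zariski and ordinary closures agree, so it suffices to show that it is closed.

Let $(a_\nu,b_\nu)\in P_r$ converge to $(a,b)$, and let $\lambda$ be a root of $a$ of multiplicity $m$. Integrate $s^{i+j}b_\nu(s)/a_\nu(s)$ around a small circle centred at $\lambda$. For large $\nu$, the resulting block Hankel matrices factor through a spectral projector of rank $m$. Their limits therefore have rank at most $m$. Hence the principal part of $b/a$ at $\lambda$ has a realization of order at most $m$ with no eigenvalue other than $\lambda$. Pad it to order $m$ with disconnected modes $\lambda$, and take the direct sum over the roots.

2. The assertion holds for $Q_n$. To pass from $Q_r$ to $V_r$, use in (6), with $N=1$, the constant $1$, the entries of $h_j/(cR^j)$, and the polynomials $\operatorname{tr}A^j/(rR^j)$. The last choice gives $|\operatorname{tr}A^j|\le rR^je^{V_r}$ for all $j$, whence $\rho(A)\le R$. The assertion passes from $V_r$ to $Q_{r-1}$ because cancellation preserves the $h_j$ and removes a root.

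3. Truncate the Taylor series of all entire functions occurring in $p$. The truncations converge pointwise. By part 2 they have finite seminorm and converge in it. Inequality (9) holds for them by (6), and passes to the limit. ∎

Let $\Pi$ have type $(t,N)$. Cyclicity of the trace in (4) gives $\operatorname{tr}\Pi^M\in\mathcal F_{MN}$. In particular, the spectrum of $\Pi$ depends only on $\sigma$, and we may write $\rho_\Pi(\sigma)$ for its spectral radius. A block diagonal realization shows that
$$\rho_\Pi\big((s-\lambda)\sigma'\big)=\max\{|e^{t\lambda}|,\ \rho_\Pi(\sigma')\}, \tag{10}$$
where $\rho_\Pi=0$ on $P_0$.

**Lemma 4.** Let $\Pi$ have type $(t,N)$ and let $\beta>0$. If $\rho_\Pi\le\beta e^{NQ_r}$ on $P_r$, then $\rho_\Pi\le\beta e^{NV_j}$ on $P_j$ for every $1\le j\le r$.

**Proof of the lemma.** Inequality (9) gives $|\operatorname{tr}\Pi^M|\le r\beta^Me^{MNV_r}$. Taking $M$th roots and the upper limit yields $\rho_\Pi\le\beta e^{NV_r}$. By (7) and (10), $\rho_\Pi\le\beta e^{NQ_{r-1}}$ on $P_{r-1}$. Repeat the argument. ∎

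Lemma 4 carries bounds down the chain. To go back up we need the next identity. Its point is that the degree of $\varphi$ costs no additional passes through the delay.

**Lemma 5.** For every Hankel minor $\Delta$ and every polynomial $\varphi(a)$, some element of $\mathcal Y_r$ equals $\Delta\varphi(a)I$ on all triples of order $r$.

**Proof of the lemma.** Write $\Delta=\det(\mathcal O\mathcal R)$, where $\mathcal O$ consists of $r$ rows of the matrices $CA^i$ and $\mathcal R$ of $r$ columns of the matrices $A^jB$. For any polynomial $f$,
$$f(A)\mathcal R\ \operatorname{adj}\big(\mathcal Of(A)\mathcal R\big)\ \mathcal O=\Delta\det f(A)\,I.$$
The entries of the adjugate have degree $r-1$ in moments, so the left side belongs to $\mathcal Y_r$. By polarization, the functions $\det f(A)=f(\lambda_1)\cdots f(\lambda_r)$ span all symmetric polynomials in the eigenvalues. These are exactly the polynomials in $a$. ∎

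**Lemma 6.** Let $1\le r\le n$, let $\Pi$ have type $(t,N)$, and let $\beta>0$. Suppose that $\rho_\Pi\le\beta e^{NV_r}$ at every point of $P_r$ that has a hidden mode. Then for every sufficiently large $M$ there is an expression $\Pi'$ of type $(Mt,M(N+1))$ such that
$$\rho_{\Pi'}\le(2\beta)^Me^{M(N+1)Q_r}\quad\text{on all of }P_r. \tag{11}$$

**Proof of the lemma.** We may assume $Q_r\not\equiv\infty$. Let $\Lambda$ be the set of pairs $(\sigma,\mu)$ such that $Q_r(\sigma)<\infty$ and $\mu$ is an eigenvalue of $\Pi$ at $\sigma$. By Newton's identities, the coefficient of $\mu^{r-i}$ in $\det(\mu I-\Pi)$ belongs to $\mathcal F_{iN}$. Hence $|\mu|\le c'e^{NQ_r}$ on $\Lambda$ for some $c'$.

Give the variables $a,b,\mu$ the weights $0,1,N$. Let $W_k$ be the space of polynomials of weight at most $k$, with the finite seminorm $\|f\|_k=\sup_\Lambda|f|e^{-kQ_r}$. Define
$$\mathcal I_k=\sum_\Delta\Delta\,W_{k-r},\qquad q_k(f)=\inf_{g\in\mathcal I_k}\|f-g\|_k,$$
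where $\Delta$ runs over the Hankel minors and $\mathcal I_k=0$ for $k<r$. Then $q_{k+l}(f_1f_2)\le q_k(f_1)q_l(f_2)$.

With a new variable $z$, equip the algebra $\bigoplus_{k\ge0}W_kz^k$ with the seminorm $\sum_kq_k(f_k)$. Factor out the elements of seminorm zero and complete. The result is a commutative Banach algebra. We claim that the spectral radius of $\mu z^{N+1}$ in it is at most $\beta$.

Suppose not. By Gelfand's theorem, some multiplicative linear functional $\chi$ of norm at most one satisfies $|\chi(\mu z^{N+1})|>\beta$. Since $\mu z^{N+1}=(\mu z^N)z$, the number $\zeta=\chi(z)$ satisfies $0<|\zeta|\le1$. Define, coefficient by coefficient,
$$\sigma^*=\big(\chi(a),\ \chi(bz)/\zeta\big),\qquad \mu^*=\chi(\mu z^N)/\zeta^N.$$
Checking on monomials gives $\chi(fz^k)=\zeta^kf(\sigma^*,\mu^*)$. Therefore
$$|f(\sigma^*,\mu^*)|\le|\zeta|^{-k}q_k(f),\qquad f\in W_k. \tag{12}$$
We apply (12) four times.

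- Polynomials vanishing on $P_r$ vanish at $\sigma^*$. By Lemma 3, $\sigma^*\in P_r$.
- The polynomials admitted in (6) give $V_r(\sigma^*)\le-\ln|\zeta|$.
- Every Hankel minor has $q_r(\Delta)=0$. Hence $\sigma^*$ has a hidden mode.
- The function $\det(\mu I-\Pi)$ vanishes on $\Lambda$. By Lemma 3 it is a limit of elements of $W_{rN}$, both pointwise and in seminorm. Hence $\mu^*$ is an eigenvalue of $\Pi$ at $\sigma^*$.

The hypothesis now gives
$$|\chi(\mu z^{N+1})|=|\zeta|^{N+1}|\mu^*|\le\beta|\zeta|^{N+1}e^{NV_r(\sigma^*)}\le\beta.$$
This contradiction proves the claim.

By the spectral radius formula, for every large $M$ there is $g\in\mathcal I_{M(N+1)}$ with
$$\|\mu^M-g\|_{M(N+1)}\le(2\beta)^M.$$
The matrix $g(a,b,\Pi)$ is a sum of terms $\Delta\varphi(a)m(h)\Pi^j$, where $m$ is a monomial in the entries of the $h_i$ and $r+\deg m+jN\le M(N+1)$. By Lemma 5, it agrees on triples of order $r$ with some $Y'\in\mathcal Y_{M(N+1)}$. Put $\Pi'=\Pi^M-Y'$. Its eigenvalues on $P_r$ are the numbers $\mu^M-g(a,b,\mu)$, which proves (11). ∎

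**Theorem.** For the plant (1), with known $D>0$ and any nonempty compact set $\Theta$,
$$\boxed{\ \omega^*=\sup_{\lambda\in\mathbb C}\Big\{\operatorname{Re}\lambda-\frac{d(\lambda)}D\Big\}\ } \tag{13}$$
where $d$ is defined by (6)–(8). The family is linearly stabilizable if and only if
$$D\operatorname{Re}\lambda<d(\lambda)\qquad\text{whenever }\operatorname{Re}\lambda\ge0. \tag{14}$$
Every rate greater than $\omega^*$ is achieved by a controller (3). The same rate then holds for $x,w,u$, uniformly on $\Theta$, for any $x(0)$ and any integrable initial input history.

**Proof of the theorem.** Denote the right side of (13) by $\omega_0$.

*Lower bound.* Suppose (2) holds. By Lemma 1, for each $N$ there is an expression of type $(ND,N)$ with $\rho_\Pi\le2ce^{\omega ND}$ on $\Theta$. If $\lambda$ is a hidden mode of $\sigma\in P_r$, Lemma 4 and (10) give
$$e^{ND\operatorname{Re}\lambda}\le2c\,e^{\omega ND}e^{NV_r(\sigma)}.$$
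Letting $N\to\infty$ yields $\omega\ge\operatorname{Re}\lambda-V_r(\sigma)/D$. Thus $\omega^*\ge\omega_0$.

*Upper bound.* Fix a real $\omega\ge\omega_0$. We prove the following for $r=0,1,\ldots,n$: for every $\eta>0$ there is an expression $\Pi$ of some type $(t,N)$ with
$$|t/N-D|\le\eta,\qquad \rho_\Pi\le e^{N(D\omega+\eta+Q_r)}\quad\text{on }P_r. \tag{15}$$
For $r=0$ take $\Pi=e^{DA}$ and $N=1$.

Suppose $\Pi$ satisfies (15) on $P_{r-1}$ with tolerance $\eta_1$. So do its powers, and we may take $N$ as large as we wish. Let $\sigma=(s-\lambda)\sigma'$ with $\sigma'\in P_{r-1}$ and $V_r(\sigma)<\infty$. Then
$$Q_{r-1}(\sigma')\le V_r(\sigma),\qquad |\lambda|\le R,\qquad D\operatorname{Re}\lambda\le D\omega+V_r(\sigma).$$
By (10), Lemma 6 applies with $\beta=e^{N(D\omega+(1+R)\eta_1)}$. The ratio of the two indices of the new expression is $t/(N+1)$, and
$$\frac{\ln(2\beta)}{N+1}\longrightarrow D\omega+(1+R)\eta_1\qquad(N\to\infty).$$
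Choosing $\eta_1$ small and then $N$ large proves (15) on $P_r$.

For $r=n$ we have $\rho_\Pi\le e^{N(D\omega+\eta)}$ on $\Theta$. Compactness and Cauchy's formula for the resolvent give $\|\Pi^M\|\le e^{MN(D\omega+2\eta)}$ on $\Theta$ for all large $M$. Put $T=(MN+1)D$. The expression $e^{(T-Mt)A}\Pi^M$ has type $(T,MN)$ and norm at most
$$e^{RD}\,e^{MN(D\omega+(2+R)\eta)}.$$
Given $\omega'>\omega$, this is less than $e^{\omega'T}$ for small $\eta$ and large $M$. Lemma 2 supplies a controller (3) with $\|X(T)\|\le e^{\omega'T}$ on $\Theta$.

At each time $jT$, $j\ge1$, both $w$ and the input stored in the delay are zero, whatever the initial history. Hence $x((j+1)T)=X(T)x(jT)$. Within a period, all variables are bounded by a constant multiple of the data at its start, uniformly on $\Theta$. This proves the rate $\omega'$ for all variables, and also (13).

*The strict inequality.* By (6), $V_r$ is lower semicontinuous. By Lemma 3, the sets $\{(\lambda,\sigma'):V_r((s-\lambda)\sigma')\le c\}$ are bounded, hence compact, and $|\lambda|\le R$ on them. So the supremum in (13) is attained whenever it is finite. It is negative exactly under (14). ∎

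The first step of the recursion is classical. For a compact set $E$ in a complex vector space, let
$$g_E(b)=\sup\{N^{-1}\ln|p(b)|:\ N\ge1,\ \deg p\le N,\ |p|\le1\text{ on }E\}$$
be its Siciak function, with $g_\varnothing=\infty$. Let $E_a$ be the set of numerators $b$ of those plants in $\Theta$ whose characteristic polynomial is $a$. Then
$$V_n(a,b)=g_{E_a}(b). \tag{16}$$
Indeed, fixing $a$ in (6) gives $V_n\le g_{E_a}$. Conversely, let $a^0$ be real and $|p|<1$ on $E_{a^0}$. For large $M$, the function $p(b)\exp\big(-M\sum_i(a_i-a_i^0)^2\big)$ is bounded by one on $\Theta$, and (9) gives the reverse inequality at $a^0$. At nonreal $a^0$, the functions $\exp(\pm\mathrm iMa_i)$ give $V_n=\infty$.

**Corollary 1.** Suppose that all plants in $\Theta$ are minimal and that $E_a=\{kb_a:k\in J_a\}$, with $J_a\subset\mathbb R$, for each $a$ occurring in $\Theta$. Let $\alpha(a)$ be the largest real part of a root of $a$. Then
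$$\omega^*=\sup_a\{\alpha(a)-g_{J_a}(0)/D\}. \tag{17}$$

**Proof of the corollary.** By (16), $V_n(a,kb_a)=g_{J_a}(k)$ for complex $k$, and $V_n=\infty$ off these lines. On them, hidden modes occur only at $k=0$, where every root of $a$ is hidden. So the level $r=n$ contributes exactly (17) to (13).

If $\omega$ exceeds this value, the expression $\Pi=e^{DA}$ of type $(D,1)$ satisfies $\rho_\Pi\le e^{D\omega+Q_{n-1}}$. By Lemma 4 and (10), the lower levels contribute at most $\omega$. ∎

**Corollary 2.** Let the compact set $\Theta$ be semialgebraic. Every rate is achievable if and only if, for each $a$, no point $b$ of the complex Zariski closure of $E_a$ gives a pair $(a,b)$ with a hidden mode. This condition does not depend on $D$.

**Proof of the corollary.** By (6)–(8) and (13), $\omega^*=-\infty$ exactly when $V_n=\infty$ at all pairs with a hidden mode. The function $g_{E_a}$ is infinite off the Zariski closure of $E_a$, so it remains to show that it is finite on that closure.

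Decompose $E_a$ into finitely many connected analytic semialgebraic cells. The Zariski closure of each cell is irreducible, and its complex dimension equals the real dimension of the cell. A compact piece of the cell in the regular part is totally real of maximal dimension, hence nonpluripolar there. Now apply Sadullaev's theorem [20]: the Siciak function of a compact nonpluripolar subset of an irreducible algebraic variety is locally bounded on that variety. ∎

## Numerical examples

For an interval $J$ of length $|J|$, with arcsine probability measure $\nu_J$,
$$g_J(z)=\ln\frac4{|J|}+\int\ln|z-\xi|\,d\nu_J(\xi). \tag{18}$$
In particular, for $0<k_-<k_+$,
$$g_{[k_-,k_+]}(0)=\ln\frac{\sqrt{k_+}+\sqrt{k_-}}{\sqrt{k_+}-\sqrt{k_-}}.$$

**Example 1.** Make the plant simulated in [7] uncertain:
$$\dot x_1=x_2,\qquad \dot x_2=\theta x_1+ku(t-D),\qquad y=x,$$
with $\theta\in[\theta_-,0.1]$ and $k\in[k_-,k_+]$. By (17), it is linearly stabilizable exactly when
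$$k_+/k_-<\coth^2\big(\sqrt{0.1}\,D/2\big).$$
For the delays $D=1$ and $D=3$ used in [7], the limits are approximately $40.7$ and $5.13$, whatever $\theta_-$ is. The same expression is the classical time-invariant gain margin of a first-order delayed plant with the *known* pole $\sqrt{0.1}$; see [9].

**Example 2.** Consider an unstable mode with an uncertain actuator pole and an uncertain sensor coupling:
$$\dot x_1=\alpha x_1+x_2,\qquad \dot x_2=-\gamma x_2+u(t-D),\qquad y=x_1+kx_2.$$
Here $\alpha>0$ is known, while $k\in J_1$ and $\gamma\in J_2\subset(0,\infty)$ vary independently over compact intervals. Assume $k(\alpha+\gamma)\ne1$ throughout, so that every plant is minimal. We have
$$a=(s-\alpha)(s+\gamma),\qquad b=1+k(s-\alpha).$$

By (16), $V_2=g_{J_1}(k)$ for $\gamma\in J_2$ and $k\in\mathbb C$, and $V_2=\infty$ elsewhere. Since $b(\alpha)=1$, the unstable mode is never hidden at this level. The stable mode is hidden at $k=\kappa:=1/(\alpha+\gamma)$, and cancelling it leaves the pair $(s-\alpha,\kappa)$. Thus $Q_1=g_{J_1}(\kappa)$ on the interval $J'=\{1/(\alpha+\gamma):\gamma\in J_2\}$, which is disjoint from $J_1$.

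By Siciak's theorem for continuous weights [17], $V_1(s-\alpha,\cdot)$ is the upper envelope of the subharmonic functions that are at most $\ln^+|\kappa|+O(1)$ and do not exceed $Q_1$ on $J'$. Let $\Gamma$ be the Green function of the complement of $J'$ in the Riemann sphere. The envelope is
$$g_{J_1}(\kappa)+\int\Gamma(\kappa,k)\,d\nu_{J_1}(k).$$
Indeed, this function is continuous, is harmonic off $J'$, and dominates $g_{J_1}$ with equality on $J'$. It is therefore subharmonic. It grows like $\ln|\kappa|$, so it is maximal by the maximum principle.

Inversion gives $\Gamma(0,k)=g_{\alpha+J_2}(1/k)$. Using (18), we find that the family is linearly stabilizable exactly when
$$\alpha D<d(\alpha)=\ln\frac{16}{|J_1||J_2|}+\iint\ln|1-k(\alpha+\gamma)|\,d\nu_{J_1}(k)\,d\nu_{J_2}(\gamma).$$
For $\alpha=1$, $J_1=[-0.1,0.1]$ and $J_2=[1,5]$, the critical delay is approximately $2.95$. If either $k$ or $\gamma$ is known, the same recursion gives $d(\alpha)=\infty$, and every delay can be handled.

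**Example 3.** All $n$ steps can be necessary. Let $\alpha>0$, $k_i\in[1,4]$, and
$$A=\operatorname{diag}\big(\alpha,\,-5-k_1,\,\ldots,\,-5(n-1)-k_{n-1}\big),\qquad B=(k_1,\ldots,k_n)^\top,\qquad C=I.$$
The poles determine $k_1,\ldots,k_{n-1}$. By (16), the only first cancellation of finite cost is $k_n=0$, and it costs $g_{[1,4]}(0)=\ln3$. It leaves the same family of order $n-1$. Adding a constant to $Q_r$ adds it to $V_r$, so induction gives $d(\alpha)=n\ln3$. The critical delay is $n\ln3/\alpha$, and the unstable mode is first hidden at the last step.

## Conclusion

For a known constant input delay and a compact family of finite-dimensional plants, formula (13) gives the optimal uniform rate of linear output feedback. Its only obstructions are hidden modes reached through at most $n$ cancellations. When (14) holds, periodically reset integrators stabilize the whole family. When it fails, no causal linear controller does so uniformly and exponentially.

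The construction uses small probes and large reading gains, so it may amplify noise strongly. The number of integrators and the noise gain required near the critical delay remain to be determined.
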